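# Counting with One Recurrent Unit: From Contractions to Interval Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinke and Lehmann implement an unrestricted counter in a recurrent neural network (RNN) by an affine contraction and its inverse. The count $n$ then occupies a number of bits proportional to $n$. We ask whether a larger network with the same single recurrent unit can do better. We consider states in $[0,1]$, real weights, and counters in which decrementing undoes incrementing exactly. If all neurons compute the linear saturation function, the answer is no: every such counter eventually follows an affine contraction. If one non-recurrent neuron computes a threshold function, the answer is yes: for every $s>1$ there is a counter whose $n$-th state has distance at least $c/(n\log^s n)$ from all its other states. No counter in $[0,1]$ achieves $s=1$. The construction rests on an affine interval exchange whose wandering interval shrinks this slowly, in contrast to the stretched exponential rates known so far. We apply it to language recognition under polynomially small noise.

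## Introduction

A standard way for a RNN with bounded activations to count is to contract its state on one input symbol and to expand it on another. This behavior was observed in trained networks [16] and analyzed for sigmoidal units in [5]. Kalinke and Lehmann [6] made it exact, using one recurrent unit and a few linear saturation neurons. They showed that an affine increment must be contractive, and they proposed to detect stack operations in a layered RNN by searching the corresponding iterated function system (IFS) for contractions. Similar encodings underlie [14] and [10].

Such a counter is unrestricted, but its states approach each other exponentially fast. The cost is easily avoided if the largest count is fixed in advance or if the activations are unbounded (cf. [15]). In this paper we keep the setting of [6]: one network serves for all counts, and one number in $[0,1]$ is fed back. We allow any number of neurons without recurrent connections. (This differs from the model of [13], where one neuron in total is analog and $\{0^n1^n\}$ cannot be recognized.) *Must such a network count by contraction, and if not, how well can it separate its states?*

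The answer depends on continuity. With linear saturation alone, every exact counter is eventually the counter of [6]. This is a statement of Denjoy type [4]. It is closely related to the absence of wandering intervals for interval maps [9], and we prove it directly using the distortion argument of Denjoy and Schwartz [12].

Our main result concerns networks with one threshold neuron. These can compute affine interval exchanges, and the images of a wandering interval can serve as the cells of a counter. Wandering intervals of such maps were found by Levitt [7] and by Camelier and Gutierrez [2], and studied further by Cobo [3]. Bressaud, Hubert and Maass [1] obtained them for a large class of self-similar exchanges, and Marmi, Moussa and Yoccoz [8] for almost all exchanges of genus at least two. In [1] and [8] the $n$-th image has length at most $C\exp(-c|n|^\theta)$ for some $\theta>0$, so the resulting counters still need a power of $n$ bits. We construct wandering intervals whose images have length at least $c/(|n|\log^s|n|)$, for any $s>1$. To our knowledge, no example with a polynomial lower bound was known.

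Section 1 fixes the model and Section 2 treats linear saturation. Section 3 provides the tools for the construction, which is carried out in Section 4. Sections 5 and 6 turn it into networks that recognize languages. A discussion closes the paper.

## 1 Notions and Notations

Let $\mathrm{sat}(x)=\min(1,\max(0,x))$. Let $\mathrm{step}(x)$ be $1$ for $x\ge0$ and $0$ otherwise. A neuron applies one of these functions to an affine combination of its inputs, with real weights. In the second case it is a *threshold neuron*.

A *one-unit network* is a finite feedforward network that computes a new state in $[0,1]$ from the old state and a one-hot coded input symbol. It defines an IFS with one transformation $f_\sigma:[0,1]\to[0,1]$ for each symbol $\sigma$. These transformations are piecewise affine, always with finitely many pieces. Without threshold neurons they are continuous. Conversely, every continuous piecewise affine function on $[0,1]$ is an affine combination of neurons $\mathrm{sat}(wx+\theta)$.

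**Definition 1.** A *counter* is a one-unit network with transformations $f=f_{inc}$ and $g=f_{dec}$ and a start state $x_0$, such that the states $x_n=f^n(x_0)$ are pairwise different and $g(x_{n+1})=x_n$ for all $n\ge0$. Its *resolution* is
$$\rho(n)=\inf_{m\ne n}|x_m-x_n|.$$

These are conditions (4) and (5) of [6], required for one start state. An approximation of $x_n$ to within less than $\rho(n)/2$ determines $n$, so $\log_2(1/\rho(n))$ measures the precision in bits. The open intervals of radius $\rho(n)/2$ around the $x_n$ are disjoint. Hence every counter satisfies
$$\sum_n\rho(n)\le2. \tag{1}$$

A *run with noise $\eta$* on a word $\sigma_1\dots\sigma_j$ is a sequence in $[0,1]$ with $z_0=x_0$ and $|z_i-f_{\sigma_i}(z_{i-1})|\le\eta$. A *read-out* is a continuous piecewise affine function of the last state. The network *recognizes a language up to length $N$ with noise $\eta$* if, for all such runs with $j\le N$, the read-out is $1$ on words of the language and $0$ on all others.

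An *affine interval exchange* is a bijection $T$ of $[0,1)$ that is affine and increasing on each of finitely many half-open intervals partitioning $[0,1)$. An open interval $J_0$ is *wandering* if the sets $J_n=T^n(J_0)$, $n\in\mathbb Z$, are pairwise disjoint intervals, each contained in one interval of the partition.

We write $|\cdot|$ for the length of an interval or a word. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Dynamics of Counters with Linear Saturation

We first show that two continuous networks can invert each other only in the presence of a periodic point.

**Lemma 2.** *Let $f,g:[0,1]\to[0,1]$ be continuous and piecewise affine. Suppose they restrict to mutually inverse bijections of a nonempty compact set $\Omega$. Then $f$ has a periodic point in $\Omega$.*

*Proof.* Suppose not. Let $M\subseteq\Omega$ be a minimal nonempty compact invariant set. All forward orbits in $M$, under $f$ or $g$, are dense in $M$, and $M$ has no isolated point. A *gap* is an interval $[x,y]$, $x<y$, that meets $M$ exactly in its endpoints. There are infinitely many gaps. Otherwise $M$ would be a finite union of intervals, and a power of $f$ would map one of them to itself and have a fixed point.

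The sets $\{g\circ f=\mathrm{id}\}$ and $\{f\circ g=\mathrm{id}\}$ contain $M$ and are finite unions of closed intervals and points. Choose $\delta>0$ smaller than the distance between any two components of the same set. Call a nondegenerate closed interval *short* if its endpoints lie in $M$ and its length is below $\delta$.

On a short interval $g\circ f=\mathrm{id}$. So $f$ is injective there, and $f(z)\in M$ holds if and only if $z\in M$. Its slopes there have absolute value in $[1/\Lambda,\Lambda]$, where $\Lambda\ge1$ is a Lipschitz constant of $f$ and $g$. The same holds for $g$. In particular, $f$ maps the set of short gaps injectively into the set of gaps.

We may assume that there is a gap $J$ all of whose images $J_n=f^n(J)$, $n\ge0$, are short. Indeed, otherwise every gap is eventually mapped to one of the finitely many gaps that are not short. One of these then has an infinite chain of short preimages, and we exchange $f$ and $g$. The gaps $J_n$ are pairwise different, since no endpoint is periodic.

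Let $a$ be the right endpoint of $J$, and let $\kappa$ be the number of break points of $f$. The set $M$ accumulates at $a$ from the right. Take any $b\in M$ with $0<b-a<\Lambda^{-8\kappa}|J|^2$, and put $U_n=f^n([a,b])$. We say that two intervals *overlap* if their interiors meet.

*Claim.* There is $N\ge1$ such that $U_0,\dots,U_{N-1}$ do not overlap, $U_N$ overlaps $U_0$ but none of $U_1,\dots,U_{N-1}$, the map $f^N$ is increasing on $U_0$, and $a<f^N(a)<b<f^N(b)$.

Suppose $U_0,\dots,U_{n-1}$ are short and do not overlap. Each break point lies in at most two of them and in at most two of the $J_l$. So $f$ is affine on the interval $J_l\cup U_l$ for all but $4\kappa$ indices $l<n$. The ratio $|U_l|/|J_l|$ changes only at these indices, and then by a factor of at most $\Lambda^2$. Therefore
$$|U_n|\le\Lambda^{8\kappa}\,|U_0|\,|J_n|/|J|<|J|,$$
and $U_n$ is short as well. This continues up to the first $N$ for which $U_N$ overlaps an earlier $U_i$. Such an $N$ exists, because the orbit of $a$ visits $(a,b)$. We must have $i=0$, since otherwise $g$ would produce an overlap of $U_{N-1}$ and $U_{i-1}$.

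The interval $U_N$ has endpoints in $M$, meets $(a,b)$ and is shorter than $J$. Hence it lies in $[a,1]$. The map $f^N$ has no fixed point in $U_0$: such a point would lie in $M$ or in a gap mapped onto itself, and both cases give a periodic point in $M$. Thus $f^N(z)>z$ on $U_0$. As $U_N$ overlaps $U_0$, it follows that $f^N$ is increasing and $f^N(a)<b$. This proves the claim.

Now apply the claim to $b'=f^N(a)$ in place of $b$, obtaining intervals $U'_n$ and an index $N'$. For $0<n<N$ the interval $U'_n\subseteq U_n$ does not overlap $U'_0$. Neither does $U'_N=[b',f^N(b')]$. So $N'>N$. But $U'_{N'}$ contains $b'$ in its interior and therefore overlaps $U'_N$, contrary to the claim. □

**Theorem 3.** *For every counter without threshold neurons there are integers $r\ge1$ and $m\ge0$, a number $0<\lambda<1$ and points $\xi_0,\dots,\xi_{r-1}$ such that*
$$x_{m+i+jr}=\xi_i+\lambda^j(x_{m+i}-\xi_i)\qquad(0\le i<r,\ j\ge0).$$
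*In particular, $\rho(n)\le|x_{n+r}-x_n|\le C\lambda^{n/r}$.*

*Proof.* By continuity, $f$ and $g$ are mutually inverse bijections of the set of accumulation points of $(x_n)$. Lemma 2 gives an accumulation point $\xi$ with some period $r_0$. Call a side of $\xi$ *active* if the $x_n$ accumulate at $\xi$ from that side.

Close to $\xi$ on an active side, $f^{r_0}$ is affine. So is $g^{r_0}\circ f^{r_0}$, which fixes infinitely many points there and is therefore the identity. Hence $f^{r_0}$ maps active sides to active sides, and different sides to different sides. Put $r=2r_0$. Then there are $\lambda>0$ and an open interval $V$ with endpoint $\xi$, on an active side, such that
$$f^r(x)=\xi+\lambda(x-\xi),\qquad g^r(x)=\xi+\lambda^{-1}(x-\xi)\qquad(x\in V).$$

Since the $x_n$ are different, $\lambda\neq1$. Suppose $\lambda>1$. For each $x_n\in V$, iterating $g^r$ shows that $x_{n\bmod r}$ lies in $V$ and is at least as close to $\xi$ as $x_n$. This is impossible, because there are only $r$ such points and $\xi\notin V$.

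So $\lambda<1$. Choose $x_m\in V$ so close to $\xi$ that $f,\dots,f^{r-1}$ are affine between $\xi$ and $x_m$, and put $\xi_i=f^i(\xi)$. □

## 3 Interval Exchanges and Twists

We now give up continuity. We shall first design the sequence of affine pieces that the orbit visits, and then find a map with this itinerary. The first step uses twists along two families of curves, as in Penner's construction [11]. The second is the usual replacement of an orbit by intervals (cf. [4], [2]). We prove both in the form needed.

A *curve system* consists of finitely many *curves*, each colored black or white, and finitely many *crossings*. Each crossing lies on exactly one black and one white curve. The crossings on each curve form a nonempty, cyclically ordered set. An *arc* is the directed piece of a curve from one crossing to the next.

Each arc $e$ carries a *label* $w(e)$, which is a word over the alphabet of arcs. Initially $w(e)=e$. The *loop* of a curve $\Gamma$ at a crossing $\chi$ is the concatenation of the labels of $\Gamma$, read once around from $\chi$.

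A *twist* of $\Gamma$ is the following operation. For every crossing $\chi$ on $\Gamma$, take the arc of the other curve that ends at $\chi$, and append to its label the loop of $\Gamma$ at $\chi$. The labels of $\Gamma$ itself do not change.

Given a positive *width* for each curve, we define a piecewise translation $S$. To a crossing whose black and white curves have widths $\beta$ and $\omega$ we assign its own copy of $(0,\beta+\omega)$, divided in two ways:

- the *exit intervals* are $(0,\omega)$ for the outgoing white arc and $(\omega,\omega+\beta)$ for the outgoing black arc;
- the *entry intervals* are $(0,\beta)$ for the incoming black arc and $(\beta,\beta+\omega)$ for the incoming white arc.

The map $S$ translates the exit interval of each arc onto its entry interval. A word is *admissible* if, for some widths, it lists the exit intervals visited by a finite piece of an orbit of $S$.

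**Lemma 4.** *After any finite sequence of twists, all labels are admissible.*

*Proof.* Let $\tau_\Gamma$ be the substitution that sends each arc to its label after a single twist of $\Gamma$. After twists of $\Gamma_1,\dots,\Gamma_j$, the label of $e$ is $\tau_{\Gamma_1}\circ\dots\circ\tau_{\Gamma_j}(e)$. Single letters are admissible, so it suffices to show that $\tau_\Gamma$ preserves admissibility. Reflecting all intervals exchanges the colors, so we may take $\Gamma$ black.

Let $S$ be given by some widths. Let $\chi_1,\dots,\chi_r$ be the crossings on $\Gamma$ in cyclic order, let $\omega_1,\dots,\omega_r$ be their white widths, and put $V=\sum\omega_i$. Increase the width of $\Gamma$ by $V$ and call the new map $\tilde S$. Regard the old interval of each crossing as an initial segment of the new one. Then $\tilde S=S$ on the old exit intervals of all arcs, except the white arcs that end on $\Gamma$.

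If $S$ takes a point along such an arc to position $y$ at $\chi_j$, then $\tilde S$ takes it to $y+V$. After $i<r$ further steps the point is at $\chi_{j+i}$, in position
$$y+\omega_{j+i}+\dots+\omega_{j+r-1}>\omega_{j+i}$$
(indices modulo $r$), so it continues along $\Gamma$. After $r$ further steps it is at $\chi_j$ in position $y$. Thus a step of $S$ along $e$ is a piece of an orbit of $\tilde S$ along $\tau_\Gamma(e)$. □

**Lemma 5.** *Assign a slope $\gamma(e)>0$ to each arc. Let $(e_n)_{n\in\mathbb Z}$ be a sequence of arcs all of whose finite factors are admissible. Suppose that $\ell_n>0$, $\ell_{n+1}=\gamma(e_n)\ell_n$ and $\sum_n\ell_n=1$. Then there is an affine interval exchange with at most one interval for each arc $e$, having slope $\gamma(e)$ there, and with a wandering interval such that $|J_n|=\ell_n$.*

*Proof.* Place the intervals of the crossings side by side in a fixed order. The exit intervals define a linear order $<_{ex}$ on the arcs, and the entry intervals a linear order $<_{en}$. Neither depends on the widths. There is a linear order $\prec$ on $\mathbb Z$ such that

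(a) $e_m<_{ex}e_n$ implies $m\prec n$;

(b) $e_m<_{en}e_n$ implies $m+1\prec n+1$;

(c) if $e_m=e_n$, then $m\prec n$ is equivalent to $m+1\prec n+1$.

For a finite range of indices, take an orbit with the given itinerary and order the indices by position, breaking ties by index. A diagonal argument then gives an order on $\mathbb Z$.

Put $y_n=\sum_{m\prec n}\ell_m$ and $J_n=(y_n,y_n+\ell_n)$. These intervals are disjoint. Let $L_e=\sum_{e_n=e}\ell_n$, so that $\sum L_e=\sum\gamma(e)L_e=1$. Partition $[0,1)$ into intervals $I_e$ of length $L_e$ in the order $<_{ex}$, and into intervals $I'_e$ of length $\gamma(e)L_e$ in the order $<_{en}$. Discard empty intervals, and let $T$ map $I_e$ affinely and increasingly onto $I'_e$.

Let $e=e_n$, and let $t$ be the sum of those $\ell_m$ with $e_m=e$ and $m\prec n$. By (a), $y_n=\min I_e+t$ and $J_n\subseteq I_e$. By (b) and (c), $y_{n+1}=\min I'_e+\gamma(e)t$. Hence $T(J_n)=J_{n+1}$. □

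## 4 Setting up a Slowly Shrinking Orbit

**Theorem 6.** *For every $s>1$ there is an affine interval exchange with slopes in $\{\frac12,1,2\}$ and a wandering interval such that $\sum_n|J_n|=1$ and*
$$|J_n|\ge\frac{c}{|n|\log^s|n|}\qquad(|n|\ge2).$$

The proof occupies this section. We use two rings of curves. One ring carries the orbit. The other produces long words along which the intervals are mostly of similar length, and inserts them into the orbit. Twists also insert unwanted copies of earlier words. We schedule the twists so that these copies must wait almost a full turn of the ring, by which time they are negligible.

**Parameters.** We may assume $s\le8/5$. Put $\epsilon=(s-1)/3\le1/5$ and fix an even $L$ with $\epsilon(L-1)\ge6$. For $k\ge1$ let $h_k$ and $d_k$ be the least powers of two with $h_k\ge2k^\epsilon$ and $d_k\ge k^s$. Put
$$t_k=h_k^2\,d_k/d_{k+1},\qquad H_k=h_1\cdots h_{k-1}.$$
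Since $d_{k+1}/d_k\in\{1,2,4\}$, the number $t_k$ is a positive integer and $t_k\le h_k^2$. Moreover,
$$t_1\cdots t_{k-1}=H_k^2/d_k, \tag{2}$$
$$H_k/H_{k-L+1}\ge k^{\epsilon(L-1)}\ge k^6\ge h_k^2\qquad(k\ge2L). \tag{3}$$

**The curve system.** The *main curves* are $P_i$ and $Q_i$, with indices modulo $L$. The curves $P_i$ and $P_{i+1}$ share one crossing, called *out* on $P_i$ and *in* on $P_{i+1}$. The same holds for $Q_i$ and $Q_{i+1}$. The curves $P_i$ and $Q_i$ share two crossings, *rung* and *rung′*.

Each main curve also meets two *auxiliary curves* of its own, at crossings called *minus* and *plus*. An auxiliary curve has no other crossing, and hence only one arc. The cyclic orders are

- on $P_i$: in, rung, minus, out, plus, rung′;
- on $Q_i$: in, rung, plus, out, minus, rung′.

Color $P_i$ by the parity of $i$, give $Q_i$ the opposite color, and give each auxiliary curve the color opposite to its main curve. There are $16L$ arcs. The auxiliary arcs at *minus* have slope $\frac12$, those at *plus* have slope $2$, and all other arcs have slope $1$.

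**Procedure 1.** For $k=1,2,\dots$ carry out the following *stage $k$*.

step1. Twist each of the four auxiliary curves of $P_k$ and $Q_k$ until it has been twisted $\log_2h_k$ times in total.

step2. Twist $Q_k$ exactly $t_k$ times. Let $q_k$ be its loop at *in*.

step3. Twist $P_k$ once. Let $p_k$ be its loop at *in*, and $u_k$ its loop at *out*.

**Heights.** The *slope* of a word is the product of the slopes of its letters. The *height* of a letter in a word is the slope of the prefix preceding it. Let $m(w)$ be the sum and $\mu(w)$ the minimum of the heights in $w$.

By induction, a main curve has a loop of slope $1$ whenever it is twisted. Indeed, appending such loops changes no slope. So the auxiliary labels keep their slopes, and the slopes of main labels change only in step1. After step1, on both $P_k$ and $Q_k$, the arc ending at *minus* has a label of slope $1/h_k$, the arc ending at *plus* has a label of slope $h_k$, and the other labels have slope $1$.

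Hence, reading from *in*, both rungs are reached at height $1$. The crossing *out* is reached at height $1/h_k$ on $P_k$ and at height $h_k$ on $Q_k$. Reading the loop from another crossing divides all heights by the height of that crossing.

**Blocks.** A *block of index $j$* is a loop appended in step2 or step3 of stage $j$. It is a cyclic rotation of $p_j$ or $q_j$ and has slope $1$. The words $p_k$ and $q_k$ are concatenations of blocks, received directly or through an auxiliary curve, and of *loose letters*. The loose letters are the six arcs of the curve and $\log_2h_k$ copies of each of its two auxiliary arcs.

For $k\ge2$ the following blocks are called *principal*. Each was appended to an arc ending at *in* or at a rung, so each starts at height $1$.

| in the word | number of blocks | rotation of | heights multiplied by |
|---|---|---|---|
| $q_k$ | $t_{k-1}$ | $q_{k-1}$ | $1/h_{k-1}$ |
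| $p_k$ | $1$ | $p_{k-1}$ | $h_{k-1}$ |
| $p_k$ | $2t_k$ | $q_k$ | $1$ |

All other blocks in $p_k$ and $q_k$ are called *old*. They come from the next curve in the ring, last twisted in stage $k-L+1$, or from twists in stage $k-L$ or earlier. So their index is at most $k-L+1$.

Every loose letter, and the first letter of every block, has height in $[1/h_k,h_k]$. Rotation contributes another factor in this range. Hence the heights in an old block are those of $p_j$ or $q_j$, multiplied by a factor in $[h_k^{-2},h_k^2]$.

Up to stage $k$ there are at most $2kh_k^2$ twists of main curves. Each appends at most two blocks to any given curve, and each auxiliary curve is twisted at most $\log_2h_k$ times. So $p_k$ and $q_k$ contain at most $Ckh_k^3$ old blocks and loose letters.

**Lemma 7.** *For all $k$ we have $m(p_k)\le CH_k$, $\ m(q_k)\le CH_k/d_k$, and $\mu(p_k),\mu(q_k)\ge c/H_k$.*

*Proof.* Put $A_k=m(p_k)/H_k$ and $B_k=d_k\,m(q_k)/H_k$. Let $M_k$ be the maximum of $1$ and all $A_j,B_j$ with $j\le k$. Let $k\ge2L$. By (3) and $h_k^5\le Ck$, the old blocks and loose letters contribute at most
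$$Ckh_k^5\,H_{k-L+1}M_{k-1}\le Ck^{-4}H_kM_{k-1}$$
to $m(p_k)$ and to $m(q_k)$. We add the principal blocks, using $t_{k-1}/h_{k-1}=h_{k-1}d_{k-1}/d_k$ and $d_k\le2k^2$. This gives
$$B_k\le B_{k-1}+Ck^{-2}M_{k-1},$$
$$A_k\le A_{k-1}+2(t_k/d_k)B_k+Ck^{-4}M_{k-1}.$$
Now $t_k/d_k\le16k^{2\epsilon-s}=16k^{-1-\epsilon}$. Therefore $M_k\le(1+Ck^{-1-\epsilon})M_{k-1}$, and $M_k$ is bounded.

For the minima, choose $c\le1$ such that the assertion holds for $k<2L$, and use induction. By (3), the heights in old blocks are at least $c\,h_k^{-2}/H_{k-L+1}\ge c/H_k$, and loose letters have height at least $1/h_k\ge c/H_k$. The principal blocks of $q_k$ have heights at least $c/(H_{k-1}h_{k-1})=c/H_k$. This proves the bound for $q_k$, and the table then gives it for $p_k$. □

*Proof of Theorem 6.* The principal block of $p_k$ that comes from $p_{k-1}$ is the word $u_{k-1}$. Starting at *out*, the curve $P_k$ passes *rung′*, *in* and *rung* in this order. So $u_k$ contains this occurrence of $u_{k-1}$, starting at height $h_k$, with at least $t_k|q_k|$ letters on either side.

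The nested words $u_k$ therefore define a two-sided sequence $(e_n)$, where $e_0$ is the first letter of $u_1$. Each $u_k$ is appended to a label in stage $k$. By Lemma 4, all finite factors of the sequence are admissible.

For a position $n$ in $u_k$, let $\ell_n$ be its height in $u_k$ divided by $H_{k+1}$. This does not depend on $k$, and $\ell_{n+1}=\gamma(e_n)\ell_n$. Equivalently, $\ell_n$ is the height of the same letter in $p_k$ divided by $H_k$. Lemma 7 yields
$$\sum_n\ell_n=\sup_k\frac{m(p_k)}{H_k}<\infty,\qquad \ell_n\ge\frac{c}{H_k^2}\quad\text{for $n$ in $u_k$.}$$

Let $n$ lie in $u_k$ but not in $u_{k-1}$, where $k\ge3$. Since $|q_{j+1}|\ge t_j|q_j|$, equation (2) gives
$$|n|\ge t_{k-1}|q_{k-1}|\ge H_k^2/d_k.$$
As $H_k\ge2^{k-1}$ and $d_k\le2k^2$, it follows that $k\le C\log|n|$. Hence
$$\ell_n\ge\frac{c}{|n|\,d_k}\ge\frac{c}{|n|\log^s|n|}.$$
Decrease $c$ to cover the finitely many positions in $u_2$, normalize the sum to $1$, and apply Lemma 5. □

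## 5 Counting with One Threshold Neuron

**Theorem 8.** *Let $s$ be real. A counter with $\rho(n)\ge c/(n\log^s n)$ for some $c>0$ and all $n\ge2$ exists if and only if $s>1$. In that case one threshold neuron is necessary and sufficient.*

*Proof.* The condition $s>1$ is necessary by (1), and a threshold neuron is necessary by Theorem 3.

Let $s>1$. Rescale the map $T$ of Theorem 6 and its intervals $J_n$ to $[0,\frac12)$. Put $f=T$ on $[0,\frac12)$ and $g=T^{-1}$ on $[0,\frac12)\setminus J_0$. Everywhere else let both maps take the value $1$. Let $x_0$ be the midpoint of $J_0$. Then $x_n$ is the midpoint of $J_n$, we have $g(x_{n+1})=x_n$, and $\rho(n)\ge|J_n|/2$.

It remains to compute $f$ and $g$ away from their finitely many break points, none of which lies in any $J_n$. Number the affine pieces of $f$ from left to right. The even pieces have disjoint closures, and so do the odd pieces. Hence there are continuous piecewise affine maps $E,O,Z:[0,1]\to[0,1]$ such that, away from the break points,

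- $E=f$ and $Z>\frac12$ on the even pieces;
- $O=f$ and $Z<\frac12$ on the odd pieces.

Define $E',O',Z'$ in the same way for $g$. For a bit $i$ and $y,z\in[0,1]$, the expression
$$\mathrm{sel}(i,y,z)=\mathrm{sat}(y+i-1)+\mathrm{sat}(z-i)$$
equals $y$ if $i=1$ and $z$ if $i=0$. Let $i$ be the input bit for *inc*. From the state $x$ the network computes
$$t=\mathrm{step}\big(\mathrm{sel}(i,Z(x),Z'(x))-\tfrac12\big)$$
and then the new state
$$\mathrm{sat}\Big(\mathrm{sel}\big(t,\ \mathrm{sel}(i,E(x),E'(x)),\ \mathrm{sel}(i,O(x),O'(x))\big)\Big).\qquad\square$$

Reading *inc* and *dec* as brackets, we obtain a statement about the Dyck language $\mathcal D(1)$.

**Corollary 9.** *For each $s>1$, the counter constructed in Theorem 8, with a fixed read-out, recognizes $\mathcal D(1)$ up to length $N$ with noise $c/(N^2\log^sN)$, for every $N\ge2$. For a counter without threshold neurons there are $C$ and $\theta<1$ such that, for all large $N$, it does not recognize $\mathcal D(1)$ up to length $N$ with noise $C\theta^N$, whatever the read-out.*

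*Proof.* Take a read-out that is $1$ on the middle half of $J_0$ and $0$ outside $J_0$. Let $\eta\le\min_{0\le n\le N}|J_n|/(4N)$. As long as the count is nonnegative, $f$ and $g$ preserve the relative position of the state in its interval $J_n$. Each perturbation changes this position by at most $1/(4N)$, so the state remains in the middle half of the correct interval. A decrement at count zero sends it to $[1-\eta,1]$, where it stays. This proves the first assertion.

For the second, take $r$ from Theorem 3 and let $n=\lfloor(N-r)/2\rfloor$. On the word $inc^n\,dec^{n+r}$, one perturbation of size at most $C\lambda^{n/r}$ replaces $x_n$ by $x_{n+r}$. The run then ends in $x_0$, as does the run on the empty word. Only one of these two words belongs to $\mathcal D(1)$. □

## 6 Iterated Function Systems and Logarithmic Precision

The map $T$ of Theorem 6 contains no counter of the kind sought in [6], even after iteration. Suppose that $T^j$, $j\ne0$, mapped a nondegenerate interval into itself as a contraction. That interval would meet some $J_n$, since the $J_n$ have total length $1$. The lengths $|J_{n+ij}|$ would then decay exponentially in $i$, contrary to Theorem 6.

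We now show that the same map gives unbounded memory at logarithmic precision without any threshold neuron, provided that the input names the affine piece to be applied. We keep the notation of Section 4.

**Lemma 10.** *For all $n,n'\in\mathbb Z$ we have $\ell_{n'}/\ell_n\le C(1+|n-n'|)^{15}$.*

*Proof.* Consider the labels at the end of a stage $k\ge2L$. The substitutions $\tau_\Gamma$ take paths to paths. So every later $u_j$ is a concatenation of these labels along a path of arcs.

An arc that ends at a crossing with another curve that is a main curve has received a block during the last $L$ stages. Its label therefore has more than $N_k=|q_{k-L}|$ letters. The remaining arcs are the main arcs ending at *minus* or *plus*, and no two of these are consecutive on a path. Hence a factor with at most $N_k$ letters meets at most three labels.

By Lemma 7, heights within a block of index at most $k$ differ by a factor of at most $CH_k^2$. So heights within a label differ by a factor of at most $Ch_kH_k^4\le CH_k^5$, and heights within the factor by at most $CH_k^{15}$.

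Take the least $k\ge 2L$ with $N_k\ge1+|n-n'|$. If $|n-n'|$ is large, then by (2)
$$1+|n-n'|>N_{k-1}\ge H_{k-L-1}^2/d_{k-L-1}\ge H_k.$$
The last inequality holds because $d_k$ and $H_k/H_{k-L-1}$ grow polynomially in $k$, whereas $H_k\ge2^{k-1}$. For bounded $|n-n'|$, use $\ell_{n'}/\ell_n\le2^{|n-n'|}$. □

**Theorem 11.** *There are a non-regular language over a finite alphabet and a one-unit network without threshold neurons that, with a fixed read-out, recognizes it up to length $N$ with noise $cN^{-16}$, for every $N\ge1$.*

*Proof.* For each interval $I_e$ of $T$ take two input symbols $e$ and $\bar e$. Let $f_e$ agree with $T$ on $I_e$, and let $f_{\bar e}$ agree with $T^{-1}$ on $I'_e$. Extend both continuously by constants on either side. Each is a rescaled linear saturation neuron, so these maps form the IFS of a one-unit network without threshold neurons.

Let $x_n$ be the midpoint of $J_n$, $n\in\mathbb Z$, and let $K=[0,1]\setminus\bigcup_n J_n$. Every transformation maps $K$ into $K$, and maps $x_n$ to $x_{n\pm1}$ or into $K$. Let $\mathcal L$ be the set of words that lead from $x_0$ to $x_0$. The word $e_0\dots e_{n-1}$ can be completed to a word of $\mathcal L$ with $n$ further letters, but not with fewer. Hence $\mathcal L$ is not regular.

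Consider a composition of at most $N$ transformations, and an interval on which it is affine with nonzero slope. This interval meets some $J_n$, and each factor acts as $T$ or $T^{-1}$ on the successive images of its interior. So the slope is $\ell_{n'}/\ell_n$ with $|n-n'|\le N$. By Lemma 10 the composition has Lipschitz constant at most $CN^{15}$.

Summing over the perturbations, a run with noise $\eta$ ends within $CN^{16}\eta$ of the exact state. For $\eta\le cN^{-16}$ this is at most $|J_0|/8$. The exact state is $x_0$ or has distance at least $|J_0|/2$ from it, so a fixed read-out separates the two cases. □

## 7 Discussion

For exact counters with one recurrent unit and linear saturation, the design of [6] is essentially the only one: further neurons can add a transient and a period, but the precision stays linear in the count. One threshold neuron reduces it to $\log_2n+s\log_2\log n+O(1)$ bits, for any $s>1$, and no counter in $[0,1]$ attains $s=1$. The networks have $O(1/(s-1))$ neurons as $s\to1$. Theorem 6 is sharp in the same sense as a statement about affine interval exchanges.

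Two restrictions remain. Our weights are real numbers defined by convergent series, and we do not know whether rational weights suffice. Also, Theorem 3 assumes that decrementing undoes incrementing exactly. Theorem 11 shows that networks without threshold neurons can recognize some non-regular language under polynomially small noise. We do not know whether such a network can do so for $\mathcal D(1)$ by letting its state depend on the history as well as on the count.
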